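# Extreme Points of Multi-Objective Minimum Weight Base Problems and the Runtime of MOEA/D: Tight Bounds for Small Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many extreme points the multi-objective minimum weight base problem has, and how long MOEA/D needs to find them. For $m$ elements and a fixed number $k$ of objectives, Do, Neumann, Neumann and Sutton proved bounds of $O(m^{2k-2})$ extreme points and $O(m^{2k}\log(mw_{\max}))$ expected search points. Let $\nu$ be the smaller of the rank and the corank. We show that every matroid has $O((m\nu^{1/3})^{k-1}+\nu^{c})$ extreme points, where $c$ depends only on $k$. This is optimal when $\nu$ is at most a sufficiently small power of $m$, and in that range it extends Dey's bi-objective bound to any fixed $k$. For $k\ge3$ we also prove the bound $O(m^{5k/3-2}(\nu\log m)^{(k-2)/3})$, a polynomial improvement at every rank. Given a suitable instance-dependent trade-off set, MOEA/D finds all extreme points with $O(m^2\log(mw_{\max}))$ expected search points per extreme point. The resulting run-time bound is tight for neighborhood size one, polynomial weights, and rank equal to a small fixed power of $m$.

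## 1 Introduction

Evolutionary algorithms are a common choice for problems with conflicting objectives, and MOEA/D [21] is the best known among those based on decomposition. It maintains a single-objective subproblem for each trade-off in a given set. Its cost therefore depends both on the time to solve one subproblem and on the number of subproblems required.

Run-time guarantees on multi-objective combinatorial problems remain few. Bi-objective spanning trees have been studied for GSEMO [15, 20] and NSGA-II [3], while most analyses of MOEA/D concern benchmark functions, e.g. [9]. Do, Neumann, Neumann and Sutton [7] analyzed MOEA/D on minimum weight bases of arbitrary matroids. For fixed $k$ and a suitable trade-off set, they showed that it finds all extreme points, and hence a $k$-approximation, within $O(m^{2k}\log(mw_{\max}))$ expected search points.

Their exponent comes from counting the cells cut out by the $\binom m2$ hyperplanes on which two elements have equal weight. This gives $O(m^{2k-2})$ extreme points. The same order appears in [13, 16, 19] and in the recent work of Michini and Wang [14]. To our knowledge, it is the best published bound for general matroids with $k\geq3$. For two objectives the answer is $\Theta(m\nu^{1/3})$, by Dey [6] and Eppstein [10].

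In this paper, we prove two smaller bounds for arbitrary matroids, whose run-time consequences are as follows. The table omits the common factor $\log(mw_{\max})$.

| | Range | Expected search points |
|---|---|---|
| Do et al. [7] | all $\nu$ | $O(m^{2k})$ |
| Theorems 1 and 4 | all $\nu$, $k\ge3$ | $O(m^{5k/3}(\nu\log m)^{(k-2)/3})$ |
| Theorems 2 and 4 | $\nu\le m^{\delta_k}$ | $O(m^{k+1}\nu^{(k-1)/3})$ |

The last line is our main result. In its range, the underlying count of extreme points is optimal in both $m$ and $\nu$. We also prove a matching run-time lower bound for neighborhood size one, polynomial weights and rank a small fixed power of $m$. The constant $\delta_k>0$ is small and we do not compute it. As in [7], the trade-off set depends on the instance, and computing it is not counted.

Our proofs apply a one-parameter saving repeatedly, in different directions. The main new step shows that, for small rank, almost all vertices of the trade-off decomposition belong to Cartesian products. We build on the concave chains and rank potential of Gusfield [12], Eppstein [10] and Dey [6], and on the box argument of Erdős [11]. Charging to interval endpoints follows the spirit of Chan [4], and counting local minima follows that of Clarkson [5].

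## 2 Preliminaries & Problem

We use standard matroid terminology [17] and write $\mathrm{cl}$ for closure. An instance consists of a matroid $(E,r)$ and a $k\times m$ matrix $w$ of positive integers with largest entry $w_{\max}$. Here $m=|E|$, $n=r(E)$, $0<n<m$ and $\nu=\min\{n,m-n\}$. The *image* of $x\in\{0,1\}^m$ is $wx$, and $F$ is the set of non-dominated images of bases.

A *trade-off* is a point of $U=\{\lambda\in\mathbb R^k_{\ge0}:\sum_i\lambda_i=1\}$. It defines the scalar weight $w^{(\lambda)}=\lambda^\intercal w$. Throughout, $k\geq2$ is fixed and constants may depend on it. We write $\mathrm{poly}(n)$ for a quantity at most $(2n)^{O(1)}$.

**Definition 1.** A trade-off $\lambda$ *isolates* $y$ if all bases minimizing $w^{(\lambda)}$ have image $y$. Such a $y$ is an *extreme point*, and $V$ denotes the number of extreme points. A trade-off set is *sufficient* if it isolates every extreme point.

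A sufficient set has at least $V$ members. One base for each extreme point gives a $k$-approximation of all bases [7, Theorem 1]. We rely on two published results.

**Fact 1** (Dey [6]). If a matroid has $s$ elements and rank at most $n$, and its weights are affine in one parameter, then the minimum weight of a base has $O(sn^{1/3})$ breakpoints.

**Fact 2** (Alon, Pach, Pinchasi, Radoičić and Sharir [1]). Take a sequence of $q$ points in a space of bounded dimension. Color each pair (earlier point, later point) according to the signs of a bounded number of bounded-degree polynomials in their coordinates. Then there is a monochromatic subsequence of length at least $q^{\gamma}$, where $\gamma>0$ depends only on these bounds.

This form follows from the symmetric two-color statement in [1] by adding the index as a coordinate and treating the colors in turn.

## 3 The number of extreme points of Conv($F$)

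### 3.1 Corners

Let $d=k-1$. Give each element an affine weight function $w_e:\mathbb R^d\to\mathbb R$. Let $X_d$ be the largest possible number of bases that are the unique minimum base at some point.

We have $V\le X_d$. To see this, identify $\mathbb R^d$ with the affine hull of $U$, choose an isolating trade-off for each extreme point, and break ties by adding tiny constants to the weights. Complementing bases and negating weights shows that the dual matroid has the same $X_d$, so for upper bounds we assume $n=\nu$. Fact 1 gives $X_1=O(mn^{1/3})$, so let $d\ge2$.

Fix functions attaining $X_d$. After a small perturbation, their coefficients are algebraically independent. Two elements are *tied* at $z$ if their weights agree there. For a forest with $j$ edges and vertices in $E$, the points where all its edges are tied form an affine subspace of dimension $d-j$, which is empty if $j>d$. Thus at most $2d$ elements take part in ties at any point. When $j=d$, the components of the forest are exactly the nontrivial classes of tied elements at its point.

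We also fix a linear function $\phi$ whose gradient is not spanned by fewer than $d$ of the vectors $\nabla(w_b-w_a)$.

**Definition 2.** Let $L_e(z)=\mathrm{cl}\{f:w_f(z)<w_e(z)\}$. The element $e$ is *live* at $z$ if $e\notin L_e(z)$. Two tied live elements $a,b$ form a *swap* if $b\in\mathrm{cl}(L_a(z)\cup\{a\})$.

A *corner* is a sequence $((a_1,b_1),\dots,(a_d,b_d))$ that forms a forest whose elements are all live at its point. Its *label* is $(a_1,\dots,a_d)$. It is *proper* if its $2d$ elements are distinct, and *active* if it is proper and all its pairs are swaps.

By the Greedy algorithm, all elements of a minimum base are live, and a live element without ties is in every minimum base. If $a,b$ are tied only with each other, then minimum bases disagree on $\{a,b\}$ exactly when this pair is a swap. In that case, each minimum base contains one of the two.

**Lemma 1.** $X_d\le X_{d-1}+O(Y)$, where $Y$ counts the corners in which every one-edge component is a swap.

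*Proof.* Let $B$ be the unique minimum base somewhere. It is minimum on the polyhedron given by $w_a\le w_b$ for all $a\in B$ and $b\notin B$ such that $B-a+b$ is a base. The bases for which $\phi$ is unbounded below on this polyhedron are all unique minima somewhere on one distant level set of $\phi$. There are at most $X_{d-1}$ of them.

For any other $B$, linear programming duality and the choice of $\phi$ give $d$ independent tight constraints at the lowest point. They form a corner counted by $Y$. Each point has $O(1)$ minimum bases. ∎

### 3.2 Swaps along a line

Consider the line defined by a forest with $d-1$ edges, parameterized by time. Call the at most $2d-2$ vertices of the forest *fixed* and the other elements *free*. At each point of the line, at most two classes of equal weight merge.

On this line, add tiny generic constants to the fixed weights. Now at most one pair is tied at a time, and ties between free elements keep their positions and their flats $L_e$. The minimum base changes exactly at the swaps, where an element is replaced by one of smaller slope.

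Following the $n$ initial elements through these replacements gives $n$ *chains*. At any time without a tie, the chains have distinct current elements. By concavity, the current element of a chain is the lightest element of that chain. An element occurs at most once in each chain, so it takes part in at most $2n$ swaps. A *run* is a sequence of consecutive swaps of one chain.

**Lemma 2.** If a set $G$ of swaps is a union of $p$ runs and involves $s$ elements, then $|G|=O(n^{1/3}(s+p))$.

*Proof.* For each chain meeting $G$, form a set $A$ from the elements of its swaps in $G$. Add a private copy of every other element adjacent to one of them in the chain. At most $2p$ copies are added in total.

An original element of $A$ is lightest in $A$ only while it is current in that chain. Hence the sets have distinct lightest elements, apart from finitely many times. The sum of their minima is therefore the minimum base weight of the transversal matroid of these sets. It has a breakpoint at every swap of $G$, and Fact 1 applies. ∎

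**Lemma 3.** Let $0<\varepsilon\le1$. If an open interval contains $X$ ties between free elements, then $O(\varepsilon X+\varepsilon^{-1}n\log m)$ of them are swaps.

*Proof.* Let $x_e$ count the ties among these $X$ that involve $e$. Number the free elements by increasing weight at the start of the interval. The *length* of a swap $\{a,b\}$ is the difference of their numbers, and its *load* is $\max\{x_a,x_b\}$. At most $\sum_e2\varepsilon x_e=4\varepsilon X$ swaps have length at most $\varepsilon$ times their load.

Among the remaining swaps, consider those on one chain with load in $[x,2x)$. Let $e$ and $f$ be the first and last elements they involve. Any two elements that are current in this chain during the interval cross in the interval, so the numbers increase along the chain. Every free element numbered between $e$ and $f$ must cross one of them. Hence the lengths sum to at most $x_e+x_f<4x$.

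Each length exceeds $\varepsilon x$, so there are at most $4/\varepsilon$ such swaps. Sum over the $n$ chains and the $O(\log m)$ dyadic values of $x$. ∎

### 3.3 A bound for every rank

**Theorem 1.** For fixed $k\ge3$, every instance has $V=O\big(m^{5k/3-2}(\nu\log m)^{(k-2)/3}\big)$.

*Proof.* A *marked forest* has $d$ edges and some marked one-edge components, each of which is a swap at the point of the forest. Let $T(u,j)$ count those with $u$ marks and at most $j$ vertices. Clearly $T(0,j)=O(m^j)$. For $u\ge1$, deleting a marked edge leaves one of $O(m^{j-2})$ lines, so Fact 1 gives $T(u,j)=O(m^{j-1}n^{1/3})$.

Put $\varepsilon=\min\{1,(n\log m/m)^{1/3}\}$. We claim that
$$T(u,j)=O(m^{j-1}n^{1/3}\varepsilon^{u-2})\qquad(u\ge1).\tag{1}$$
This is already shown if $u\le2$ or $\varepsilon=1$.

Otherwise, delete a marked edge. Cut the resulting line wherever one of the other marked pairs ties with a further element. There is at least one cut, since two marked pairs remain. In each open interval the flats of the marked pairs are constant. Keep the intervals in which all these pairs are swaps.

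The ties between free elements in kept intervals number $O(T(u-1,j))$ over all lines. At an endpoint of a kept interval, add the new tie to the forest and remove the marks it touches. The other marked pairs are still swaps there. This gives either $u-2$ marks and at most $j-1$ vertices, or $u-3$ marks and at most $j-2$ vertices. Each result arises $O(1)$ times. As $\varepsilon^{-1}n\log m=\varepsilon^2m$, Lemma 3 gives
$$T(u,j)=O\big(\varepsilon T(u-1,j)+\varepsilon^2m\,[T(u-2,j-1)+T(u-3,j-2)]\big).$$
Induction proves (1). For the last term, use $T(0,j-2)=O(m^{j-2})$ if $u=3$, and $\varepsilon m\ge1$ if $u>3$.

A corner with $2d-s$ elements has $d-s$ components, at least $d-2s$ of which are single edges. By (1) and $m\varepsilon^2\ge1$, the corners of Lemma 1 that have such a component number $O(m^{2d-1}n^{1/3}\varepsilon^{d-2})$. The others have at most $3d/2\le(5d-1)/3$ elements. Both counts are $O(m^{(5d-1)/3}(n\log m)^{(d-1)/3})$. Lemma 1 and induction on $d$ finish the proof. ∎

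### 3.4 The optimal bound for small rank

There are only $m^d$ labels. We show that passing from labels to active corners costs a factor $O(n^{1/3})$ in each position, apart from an error term. We begin with crude counts.

**Lemma 4.** There are at most $m^d\,\mathrm{poly}(n)$ corners, and at most $m^{d-1}\mathrm{poly}(n)$ of them are improper. This also holds for $d=1$.

*Proof.* Take a corner with point $z$. Write $\nabla\phi=\sum_ec_e\nabla w_e$, where $c$ is supported on its elements and sums to zero on each component. After possibly replacing $\phi$ by $-\phi$, at most $d$ entries of $c$ are negative. If the corner is improper, we can ensure that at most $d-1$ are.

Match negative with positive mass inside the components, and apply Carathéodory's theorem. By the choice of $\phi$, we obtain a corner at $z$ with
$$\nabla\phi=\sum_{i=1}^d\mu_i\nabla(w_{b_i}-w_{a_i}),\qquad \mu_i>0,\quad c_{a_i}<0.$$
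Its label has at most $d$, respectively $d-1$, distinct entries. Each point carries $O(1)$ corners. It thus suffices to bound by $\mathrm{poly}(n)$ the number of points arising from one label and one sign of $\phi$.

Order these points by non-increasing $\phi$. By the displayed identity, for each earlier corner and later point there is an $i$ such that the corner's $b_i$ is lighter than $a_i$ at the later point. Color the pair by the least such $i$. In a subsequence of color $i$, the flat $L_{a_i}$ at each point contains all earlier elements $b_i$, but not that point's own $b_i$. These elements are therefore independent, so the subsequence has length at most $n$. Apply Fact 2. ∎

A *track* is a sequence of $d-1$ disjoint ordered pairs, together with its line. A *junction* is a point of the line where one more pair completes the track to an improper corner. Remove the junctions, and call a remaining interval a *rail* if all fixed elements are live at some point of it. The point of a proper corner lies on a rail of each track obtained by deleting one pair.

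**Lemma 5.**

(a) On a rail, the fixed elements are live everywhere and their flats $L_e$ are constant.

(b) The total number $J$ of rails is at most $m^{d-1}\mathrm{poly}(n)$.

(c) For a given track and element $a$, only $O(n)$ pairs $(a,b)$ complete the track to a corner.

*Proof.* For $z'$ near $z$ we have $L_e(z)\subseteq L_e(z')$. Hence the set $\Omega$ of points on the line where all fixed elements are live is closed. Let $z\in\Omega$, and suppose the inclusion is strict for a fixed $e$ at points of the line arbitrarily near $z$. Then some $f\notin L_e(z)$ is tied with $e$ at $z$, but not along the whole line. This $f$ is live, so $z$ is a junction. Away from junctions the flats are thus locally constant on $\Omega$ and $\Omega$ is open, which proves (a).

Each improper corner accounts for $O(1)$ rail endpoints. A rail without endpoints meets the hyperplane $z_d=0$ in a corner of the restricted $(d-1)$-parameter instance. So (b) follows from Lemma 4.

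For (c), list the elements $b$ of smaller slope than $a$ by the time of their tie with $a$, keeping one for each time. Each lies outside the closure of the earlier ones, so at most $n$ are kept. At most $2d$ share a time, and larger slopes are symmetric. ∎

The $i$th *wall* of a corner with point $z$ is $(a_i,b_i,L_{a_i}(z))$. The wall determines whether the pair is a swap. Put
$$\eta=4^{-d}/(3d^2),\qquad D=m^{(d-1)\eta}.$$

**Lemma 6.** There is a set of proper corners, the *core*, that omits at most $m^{d-\eta}\mathrm{poly}(n)$ corners and has the following property. For each $i$ and $a$, its corners with $a_i=a$ have at most $D$ distinct $i$th walls.

*Proof.* Discard the improper corners, and view the rest as $d$-tuples of walls. By Lemma 5(a), deleting a given coordinate leaves at most $J$ distinct partial tuples. While some partial tuple has a positive number of extensions smaller than $\Delta=m^{1-\eta}$, discard those extensions. This discards at most $dJ\Delta$ corners.

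Take a remaining corner, keep its $i$th wall, and vary $d-2$ other coordinates in turn. Deleting the one coordinate not yet mentioned gives at least $\Delta^{d-2}$ distinct partial tuples containing this wall. Thus at most
$$J/\Delta^{d-2}\le m^{1+(d-2)\eta}\mathrm{poly}(n)$$
walls remain in position $i$. At most $m^{1-\eta}\mathrm{poly}(n)$ elements begin more than $D$ of them. Discard all corners having such an element as $a_i$. By Lemma 5(c), this costs $O(nJ)$ corners per element. ∎

Let $\mathcal L$ be a set of labels, with two core corners $v^0(\mathbf a),v^1(\mathbf a)$ of label $\mathbf a$ chosen for each $\mathbf a\in\mathcal L$. A *grid* is a product $A_1\times\dots\times A_d\subseteq\mathcal L$, with $A_i=\{a_i^-,a_i^0,a_i^+\}$, on which two conditions hold. We write $\alpha_i^\pm=w_{a_i^\pm}-w_{a_i^0}$.

- **(G1)** The $i$th wall of $v^s(\mathbf a)$ depends only on $s$, $i$ and $a_i$.
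- **(G2)** At the point of $v^s(\mathbf a)$, the signs of $(\alpha_i^-,\alpha_i^+)$ are $(-,+)$, $(+,+)$ or $(+,-)$ according as $a_i$ is $a_i^-$, $a_i^0$ or $a_i^+$.

**Lemma 7.** If $\mathcal L$ contains no grid, then $|\mathcal L|\le D^{2d}m^{d-4^{-d}}\mathrm{poly}(n)$.

*Proof.* For each position and element, index its core walls by positive integers at most $D$. Keep the labels with the most frequent vector of $2d$ indices. At least a fraction $D^{-2d}$ remains, and (G1) holds on it.

We now choose $A_1,\dots,A_d$ in order. Before choosing $A_i$, we have a set of suffixes $(a_i,\dots,a_d)$ of density $\theta_i$ in $E^{d-i+1}$. Each suffix, combined with any prefix in $A_1\times\dots\times A_{i-1}$, gives a kept label satisfying (G2) in the positions below $i$.

Fix $(a_{i+1},\dots,a_d)$, and let $S$ be the set of available values of $a_i$. The choices of prefix and of $s$ give each $a\in S$ a list of $O(1)$ points $z_j(a)$ at which it is live. By (G1), for each $j$ all points $z_j(a)$ lie on one line.

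Order $S$ arbitrarily. Color $a<a'$ by the signs of $w_{a'}-w_a$ at all $z_j(a)$ and $z_j(a')$, and by the order of these two points on their line for every $j$. By Fact 2 there is $q=\mathrm{poly}(n)$ such that any $q$ elements of $S$ contain a monochromatic set $S'$ with $|S'|>\max\{n,2d\}$.

Each $a\in S'$ is strictly lightest in $S'$ at all its own points. Indeed, if the color put all later elements, or all earlier elements, below $a$ at $z_j(a)$, then liveness would make $S'$ independent. If it made them equal, more than $2d$ elements would be tied.

The points are therefore distinct and monotone on each line. Any three elements of $S'$, in order, satisfy (G2) in position $i$. For example, $\alpha_i^+$ is negative at $z_j(a_i^+)$ and positive at $z_j(a_i^0)$, so it is positive at $z_j(a_i^-)$.

By double counting, $S$ contains at least $(|S|/q)^3$ such triples whenever $|S|\ge q$. At least a fraction $\theta_i/2$ of the choices of $(a_{i+1},\dots,a_d)$ have $|S|\ge\theta_im/2$. If $\theta_im\ge2q$, some ordered triple $A_i$ thus works for a fraction $\theta_{i+1}\ge(\theta_i/2q)^4$ of the choices.

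If $\theta_1\ge(2q)^2m^{-4^{-d}}$, then by induction $\theta_i\ge(2q)^2m^{-4^{i-1-d}}$. All $d$ steps then succeed and give a grid. ∎

Let $v^0,v^1$ be corners with a common label. For $\sigma\in\{0,1\}^d$, their *mixture* $v^\sigma$ takes its $i$th pair from $v^{\sigma_i}$. The two corners are *compatible* if every $v^\sigma$ is a corner whose $i$th flat is contained in the $i$th flat of $v^{\sigma_i}$, for all $i$.

**Lemma 8.** The two chosen corners of the central label $(a_1^0,\dots,a_d^0)$ of a grid are compatible.

*Proof.* Let $H_i^s$ be the hyperplane on which the $i$th pair of the central corner $v^s$ is tied. Let $Q$ be the polyhedron on which all $\alpha_i^\pm$ are non-negative. Let $Z_i^s\subset H_i^s$ consist of the points of the corners $v^s(\mathbf a)$ with $a_i=a_i^0$ and $a_j\in\{a_j^-,a_j^+\}$ for $j\ne i$. We first show
$$H_i^s\cap Q\subseteq\mathrm{Conv}(Z_i^s).\tag{2}$$

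Take $z\in H_i^s\cap Q$. For each $j\neq i$, choose $p_j,q_j\ge0$, not both zero, so that $\xi_j=p_j\alpha_j^--q_j\alpha_j^+$ vanishes at $z$. By (G2), the affine map $\xi:H_i^s\to\mathbb R^{d-1}$ sends a point of $Z_i^s$ into every open orthant. Hence $0$ is interior to $\xi(\mathrm{Conv}(Z_i^s))$. The map is thus surjective, and so bijective, which proves (2).

Consequently $H_i^s\cap Q$ is bounded and both $\alpha_i^\pm$ are positive on it. Moreover, an element lighter than $a_i^0$ at a point $z$ of this set is also lighter at some point of $Z_i^s$. By (G1), $L_{a_i^0}(z)$ is contained in the $i$th flat of $v^s$. In particular, the $i$th pair of $v^s$ is live at $z$. It remains to show that, for every $\sigma$, the hyperplanes $H_i^{\sigma_i}$ meet in a single point and that this point lies in $Q$.

Suppose this holds for $\sigma$, as it does for both constant vectors. The point is then interior to $Q$. Fix a position $u$. The line $\bigcap_{j\ne u}H_j^{\sigma_j}$ meets $Q$ in a bounded segment on which only $\alpha_u^-$ and $\alpha_u^+$ can vanish. Neither vanishes at both ends, so the segment joins the sets $Q^\pm=Q\cap\{\alpha_u^\pm=0\}$.

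The convex sets $Q^\pm$ avoid $H_u^1$. For $\sigma=(1,\dots,1)$ the segment crosses $H_u^1$, so they lie on opposite sides of it. Hence the segment for our $\sigma$ also crosses $H_u^1$ in exactly one point. We may therefore change $\sigma_u$ to $1$. Starting from $(0,\dots,0)$, this reaches every $\sigma$. ∎

Call a label *good* if every mixture of two active corners with this label is an active corner.

**Lemma 9.** At most $m^{d-\eta}\mathrm{poly}(n)$ active corners have a label that is not good.

*Proof.* Call a label *regular* if its core corners are pairwise compatible. Choose an incompatible pair for each irregular label. By Lemma 8 there is no grid, so Lemma 7 bounds the number of irregular labels. Each has at most $D^d$ core corners. Together they have at most
$$D^{3d}m^{d-4^{-d}}\mathrm{poly}(n)\le m^{d-\eta}\mathrm{poly}(n)$$
core corners.

A regular label has $O(n^d)$ core corners. Indeed, fix one of them. The $i$th pair of any other can replace its $i$th pair to give a corner, so Lemma 5(c) leaves $O(n)$ choices in each position. By Lemma 6, the regular labels having a non-core corner thus have at most $m^{d-\eta}\mathrm{poly}(n)$ core corners. The non-core corners satisfy the same bound.

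Finally, let a regular label have only core corners, and let $v$ be a mixture of two of its active corners. Then $v$ is a corner, so it is in the core and is proper. Suppose its $i$th pair comes from $v^s$. Compatibility puts the $i$th flat of $v$ inside that of $v^s$. But $v^s$ is also the mixture of $v^s$ and $v$ that takes only the $i$th pair from $v$, which gives the reverse inclusion. The walls agree, so $v$ is active and the label is good. ∎

**Theorem 2.** For each fixed $k\geq2$ there is a constant $c$ such that every instance has
$$V=O\big((m\nu^{1/3})^{k-1}+\nu^c\big).$$
In particular, there is $\delta_k>0$ such that $V=O((m\nu^{1/3})^{k-1})$ whenever $\nu\le m^{\delta_k}$.

*Proof.* The case $k=2$ is Fact 1, so let $d\geq2$. Reversing pairs preserves active corners. Call an active corner *spoiled* if some reversal of its pairs has a label that is not good. By Lemma 9, the number $\beta$ of spoiled corners is at most $m^{d-\eta}\mathrm{poly}(n)$.

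For $0\le u\le d$, let $\mathcal N_u$ consist of the tuples
$$((a_1,b_1),\dots,(a_u,b_u),a_{u+1},\dots,a_d)$$
with two properties. First, some $b_{u+1},\dots,b_d$ complete the tuple to an active corner. Second, all $2^u$ labels obtained by selecting one element from each of its pairs are good. Then $|\mathcal N_0|\le m^d$, and there are at most $|\mathcal N_d|+\beta$ active corners. We prove
$$|\mathcal N_u|=O\big(n^{1/3}(|\mathcal N_{u-1}|+nJ+\beta)\big).\tag{3}$$

Fix all entries except the $u$th, and call them $\kappa$. Let $G_\kappa$ be the graph of pairs that extend $\kappa$ to a member of $\mathcal N_u$. Each non-isolated vertex extends $\kappa$ to a member of $\mathcal N_{u-1}$.

If $\{a,b\}$ and $\{a,b'\}$ are edges, their completed corners share a good label. By mixing, any completion $b_{u+1},\dots,b_d$ of the first edge also completes the second. Hence all edges of a component of $G_\kappa$ are swaps on rails of one track. Assign each nontrivial component to such a track, and note that the track determines $\kappa$. Split its edges into maximal runs and apply Lemma 2. It remains to show that there are $O(nJ+\beta)$ runs in total.

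Consider the last swap of a run, lying on a rail $R$. There are three cases.

- Its chain has no later swap on $R$. This accounts for at most $nJ$ runs.
- The next swap is on $R$ and involves a fixed element. Each track has $O(n)$ such swaps, so this accounts for $O(nJ)$ runs.
- The next swap is on $R$ and involves two free elements. By Lemma 5(a), it completes the track to an active corner. It shares an element with the run, so by maximality it is not an edge of $G_\kappa$. This corner is therefore spoiled.

Components assigned to one track have disjoint edges, and a swap has at most one predecessor in its chain. So the last case accounts for at most $\beta$ runs, and (3) follows.

Iterating (3) and applying Lemmas 1 and 4 gives
$$X_d\le X_{d-1}+O\big((mn^{1/3})^d\big)+m^{d-\eta}\mathrm{poly}(n).$$
Since $m^{d-\eta}P\le m^d+P^{d/\eta}$ for every $P\ge0$, induction on $d$ proves the theorem. ∎

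### 3.5 A matching lower bound

For one parameter, the next bound is Eppstein's [10]. We take a direct sum of such instances, with explicit weights because Section 4.3 needs them to be polynomial.

**Theorem 3.** For large $m$ and $2(k-1)\le n\le\sqrt m$, there is an instance with $m$ elements, rank $n$, $w_{\max}=m^{O(1)}$ and $V=\Omega((mn^{1/3})^{k-1})$.

*Proof.* Let $p=\lfloor(n/2d)^{1/3}\rfloor$ and $\mu=\lfloor m/(8dp^3)\rfloor$. Write $[p]=\{1,\dots,p\}$, and take the shared elements $(j,x,y)\in[\mu]\times[p]\times[2p^2]$. For $(s,t)\in[p]\times[p^2]$, let
$$A_{s,t}=\{(j,x,sx+t):j\in[\mu],\ 0\le x\le p+1\},$$
where the elements with $x\in\{0,p+1\}$ are new and private to this set. The transversal matroid of these sets has rank $p^3$ and $4\mu p^3$ elements.

With $H=4(p+1)$, $\varepsilon=1/(2p+2)$ and $\delta=\varepsilon/(5p^2)$, give $(j,x,y)$ the weight
$$K(j^2H-2j\theta)+y+\varepsilon x^2+\delta xy-(\theta-jH)x.$$
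Let $\theta=jH+\vartheta$ with $j\in[\mu]$ and $0\le\vartheta\le p+1$. For a suitable integer $K=m^{O(1)}$, the lightest element of every set has first coordinate $j$. In $A_{s,t}$ it moves from $x$ to $x+1$ at
$$\vartheta=s+(2x+1)\varepsilon+\delta(t+s(2x+1)),\qquad 0\le x\le p.$$
The last term is less than $\varepsilon$. These values therefore lie in $(s,s+1)$ and are distinct for distinct $(s,x,t)$.

Outside $(s,s+1)$ the lightest element of $A_{s,t}$ is private, and sets with equal $s$ are disjoint. So between these values, the lightest elements are distinct and form the unique minimum base. This gives at least $\mu p^4=\Omega(mn^{1/3})$ such bases.

Take the direct sum of $d$ copies, with $\theta=d(\mu+1)H\lambda_i$ in copy $i$. All combinations of these bases are unique minima at points of $U$. Add $n-dp^3\ge n/2$ further summands, each a parallel pair $\{e,e'\}$ with constant weights $0$ and $1$. Add loops of weight $0$ to reach $m$ elements.

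The $k$ objectives are the values of these weights at the vertices of $U$. Multiply them by $1/\delta$ and add a common constant, so that they are integers in $[W,(1+1/m)W)$ for some $W=m^{O(1)}$. This does not change the minimum bases. ∎

## 4 MOEA/D with weight scalarization

### 4.1 Description

We consider Algorithm 3 of [7], with trade-off set $\Lambda\subset U$ and neighborhood size $N\ge1$. It uses
$$g(x)=m(n-r(x))w_{\max}\mathbf 1+wx,\qquad f_\lambda(x)=\lambda^\intercal g(x).$$
Each $\lambda\in\Lambda$ has a population of equally fit strings, initially one uniformly random string. In each generation, every $\lambda$ selects a uniformly random member and flips each bit with probability $1/m$.

The offspring is offered to the $N$ nearest subproblems, including $\lambda$. It replaces a worse population and joins an equally good one, with duplicate images removed. An archive keeps the offspring that are non-dominated under $g$. We count search points until the archive contains a base for each extreme point.

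### 4.2 Expected time to find all extreme points

The next lemma combines the exchange argument of [18], also used in [7], with multiplicative drift [8].

**Lemma 10.** Suppose $\Lambda$ is sufficient and each trade-off has rational coordinates with a common denominator at most $q$. Then MOEA/D finds all extreme points within $O(|\Lambda|m^2\log(|\Lambda|qmw_{\max}))$ expected search points.

*Proof.* Fix $\lambda$, and let $\Gamma(x)$ be $f_\lambda(x)$ minus the minimum weight of a base. We find distinct improving one- and two-bit flips whose gains sum to at least $\Gamma(x)/4$.

If $t=n-r(x)>0$, then at least $t$ insertions gain at least $(m-1)w_{\max}$ each, while $\Gamma(x)\le(t+1)mw_{\max}$.

Otherwise, let $B$ be a lightest base inside $x$ and let $B^*$ be optimal. There is a bijection $\pi:B\setminus B^*\to B^*\setminus B$ such that each $B-e+\pi(e)$ is a base [2]. Take all deletions of one element of $x\setminus B$, and all exchanges of $e$ for a strictly lighter $\pi(e)$. Such a $\pi(e)$ is outside $x$ by the choice of $B$. These gains sum to at least $\Gamma(x)$.

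Every non-base has an improving flip, so only minimum bases minimize $f_\lambda$. Each flip above has probability at least $1/(\mathrm em^2)$, and offspring from neighbors can only help. The expected gap thus shrinks by a factor $1-1/(4\mathrm em^2)$ in each generation.

The gap starts at most $m^2w_{\max}$ and is at least $1/q$ while positive. After $t$ generations, some subproblem is therefore unsolved with probability at most $|\Lambda|qm^2w_{\max}\exp(-t/(4\mathrm em^2))$. Summing this tail gives the stated time. Each solved subproblem also produces an unchanged copy with probability at least $1/4$ per generation, so all optima are offered to the archive within the same bound.

Finally, if $\lambda$ isolates $y$ and $g(x)\le y$, then $x$ minimizes $f_\lambda$ and is a base with image $y$. So the archive never loses $y$. ∎

**Theorem 4.** Fix $k\ge2$. Every instance has a sufficient trade-off set of size $V$ with which MOEA/D, for any $N\ge1$, finds all extreme points and a $k$-approximation within $O(m^2V\log(mw_{\max}))$ expected search points. In particular, this is
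$$O\big((m^{k+1}\nu^{(k-1)/3}+m^2\nu^c)\log(mw_{\max})\big),$$
and for $k\ge3$ it is also $O\big(m^{5k/3}(\nu\log m)^{(k-2)/3}\log(mw_{\max})\big)$.

*Proof.* Let $B$ have an extreme image $y$. The vectors in $\mathbb R^k_{\ge0}$ for which $B$ is minimum form a full-dimensional cone, whose interior points isolate $y$ after normalization. The cone is defined by non-negativity and exchange inequalities, with integer coefficients of absolute value at most $w_{\max}$.

By Cramer's rule, its extreme rays have integer generators with entries $O(w_{\max}^{k-1})$. The sum of $k$ independent generators is interior. Normalizing it gives an isolating trade-off with denominator $O(w_{\max}^{k-1})$. Apply Lemma 10 and Theorems 1 and 2. ∎

### 4.3 Lower bound on the expected time

**Theorem 5.** Let $\log^3m\le n\le\sqrt m$. On the instance of Theorem 3, MOEA/D with $N=1$ and any sufficient trade-off set needs $\Omega(m^{k+1}n^{(k-1)/3}\log n)$ expected search points.

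*Proof.* Let $\tau=\lfloor(m^2\ln n)/4\rfloor$, and consider the first $\tau$ steps of one subproblem. As the weights are nearly equal, $f_\lambda$ prefers higher rank and, at equal rank, smaller size.

Call a step *effective* if it flips an element outside the closure of its parent, or an element in a circuit of its parent. Given that a step is effective, it flips just one bit with probability at least $1/\mathrm e$. It then raises the rank or lowers the nullity $|x|-r(x)$.

Except with probability $m^{-\omega(1)}$, no step flips more than $\sqrt m$ bits. The population's nullity can grow only in the at most $n$ steps that raise its rank. So there are at most $n+m+n\sqrt m\le3m$ effective one-bit steps. By a Chernoff bound, there are at most $20m$ effective steps, except with probability $m^{-\omega(1)}$.

An added pair $\{e,e'\}$ is *intact* while all population members contain $e'$ and not $e$. Bases with extreme images contain $e$ and not $e'$, so producing one requires flipping both bits of every intact pair. A non-effective step can neither raise the rank nor lower the nullity, in any summand. If it flips exactly one bit of an intact pair, it is rejected.

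Whether a step is effective does not depend on the flips in intact pairs. We may thus draw these flips from two independent, previously sampled lists for each pair, one for effective steps and one for the others. Call a pair *lucky* if it starts intact, its first $20m$ effective entries flip nothing, and its first $\tau$ other entries never flip both bits. Pairs are lucky independently, with probability
$$\tfrac14(1-1/m)^{40m}(1-1/m^2)^\tau=\Omega(n^{-1/2}).$$
There are at least $n/2$ pairs, so one is lucky except with probability $\mathrm e^{-\Omega(\sqrt n)}=m^{-\omega(1)}$. Hence the subproblem produces an extreme point in these $\tau$ steps with probability $m^{-\omega(1)}$.

Since $|\Lambda|\ge V$, the first $\tau V$ offspring involve each subproblem at most $\tau$ times. They involve at most $\tau V=m^{O(1)}$ subproblems. By a union bound, with probability $1-o(1)$ none of them gives an extreme point. ∎

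**Corollary 1.** Fix $k\ge2$ and a sufficiently small constant $\delta>0$. Consider instances of rank $n=\lceil m^\delta\rceil$ whose weights are bounded by a sufficiently large fixed power of $m$. With $N=1$ and the best sufficient trade-off set for each instance, the worst-case expected run-time of MOEA/D is
$$\Theta\big(m^{k+1}n^{(k-1)/3}\log m\big).$$

## 5 Conclusion

We determined the order of the maximum number of extreme points for any fixed number of objectives, provided the rank or corank is at most a small power of the number of elements. In this range, the exponent of $m$ in the guarantee of Do et al. drops from $2k$ to $k+1$, at the cost of a factor $\nu^{(k-1)/3}$. For $k\ge3$ we also obtained a polynomial improvement at every rank.

We have not closed the gap for large $\nu$. When $\nu=\Theta(m)$, Theorem 1 gives only $m^{2k-8/3}$ extreme points, up to logarithmic factors. Whether the term $\nu^c$ can be removed from Theorem 2 for $k\ge3$ remains open.
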